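\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ball}{\mathbb{B}}
\allowdisplaybreaks

\begin{document}
\title{Minimax Optimal Simultaneous Perturbation-based Gradient Search under Higher-Order Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many noisy function measurements are needed to reach gradient norm $\epsilon$ for a non-convex objective on $\R^d$ whose $k$th derivative is $L_k$-Lipschitz. For every $k\ge1$, every $d\ge40$ and all small $\epsilon$, the answer is
$\Theta(d^2\sigma^2DL_k^{3/k}\epsilon^{-3-3/k})$.
Here $\sigma^2$ is the noise variance, $D$ is the initial optimality gap, and the implied constants depend only on $k$. The upper bound holds in every dimension. It is attained by a momentum version of the generalized SPSA method of Pachal, Bhatnagar and Prashanth, whose guarantee is $O(\epsilon^{-4-4/k})$. For $k\ge3$ it also improves on the later bounds $O(d^2\epsilon^{-4-2/k})$ and $O(d^2\epsilon^{-9/2})$. The lower bound applies to all adaptive randomized algorithms under additive Gaussian noise. In particular, it shows that the known rates for $k=1$ and $k=2$ are optimal.
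\end{abstract}

\section{Introduction}

We consider the minimization of an objective $F(\theta)=\E_\xi[f(\theta,\xi)]$, $\theta\in\R^d$, that is accessible only through measurements $f(\theta,\xi)$. Each measurement carries its own independent noise. Since $F$ need not be convex, we ask for an \emph{$\epsilon$-stationary point}, that is, a random $\hat\theta$ with
\begin{equation}\label{eq:goal}
\E\|\nabla F(\hat\theta)\|^2\le\epsilon^2 .
\end{equation}
All rates below are quoted with $\epsilon$ standing for the gradient norm. The $\epsilon$ of \cite{pbp} is our $\epsilon^2$.

The classical methods for this problem feed a finite-difference gradient estimate into a stochastic gradient recursion. The Kiefer--Wolfowitz scheme \cite{kw} perturbs one coordinate at a time, while simultaneous perturbation stochastic approximation (SPSA) \cite{spall} perturbs all of them at once. Pachal, Bhatnagar and Prashanth \cite{pbp} introduced generalized SPSA (GSPSA), which uses $k+1$ measurements and has bias of order $k$ in the perturbation size. Their non-asymptotic theorem gives \eqref{eq:goal} after $O(\epsilon^{-4-4/k})$ measurements, with dimension-dependent constants. It assumes bounds on the first, second and $(k+1)$th derivatives of $F$.

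Better upper bounds have appeared since. Akhavan, Chzhen, Pontil and Tsybakov \cite{acpt} obtained $O(d^2\epsilon^{-4-2/k})$ with kernel estimators in the tradition of \cite{pt,bp}, even for noise that is not centred. Liu, Wan, Ye and Lui \cite{lwyl} obtained $O(d^2\sigma^2\epsilon^{-6})$ for $k=1$ and $O(d^2\sigma^2\epsilon^{-9/2})$ for $k=2$, and asked whether these rates are optimal.

The known lower bounds address other models. For strongly convex objectives, noisy measurements are known to cost a factor $d^2$ \cite{shamir}. When the same $\xi$ can be reused at two points, $O(d\epsilon^{-4})$ measurements suffice for smooth non-convex problems \cite{gl}, and a lower bound of this order appears in \cite{xy}. With exact derivatives, $\Omega(\epsilon^{-1-1/k})$ queries are needed in high dimension \cite{cdhs}. For $k=1$, Zhou, Liu and Suzuki \cite{zls} recently proved this bound for every fixed $d\ge7$. Independently, Ou, Paudice and Wang \cite{opw} proved it up to logarithms for $d\ge6$.

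Our aim is to find the exact order of the complexity under independent noise. For $d\ge40$ and small $\epsilon$ we show that it is
\[
\Theta\big(d^2\sigma^2DL_k^{3/k}\epsilon^{-3-3/k}\big).
\]
To our knowledge, the upper bound is new for $k\ge3$ and the lower bound is new for every $k$. We do not settle the case $d<40$.

The algorithm draws on first-order methods: recursive momentum \cite{co}, implicit gradient transport as used in \cite{cm}, and above all the multi-extrapolated momentum of He \cite{he}, which needs $\widetilde O(\epsilon^{-3-1/k})$ unbiased stochastic gradients. We carry this mechanism over to biased GSPSA estimates with the sharp dependence on $d$. There are no logarithmic factors, and no bound on the gradient is assumed.

The lower bound is the larger part of the work. Its hard objective has the architecture found in \cite{zls,opw}: a descending channel runs through nested rooms with random entrances and exits. Cutting the channel at a random place is also a device of \cite{opw}. Two ingredients are added here. The first is a $C^\infty$ construction that hides the channel in $d-1$ coordinates and has derivative bounds of every order independent of $d$. The second is an information argument showing that, under noise, a typical unit length of the channel costs order $d^2\sigma^2$ measurements.

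Section~\ref{sec:op} introduces the transport operator, and Section~\ref{sec:est} derives the estimators and the algorithm from it. Section~\ref{sec:hard} constructs the hard objectives. The theorems are stated in Section~\ref{sec:main}, all proofs are collected in Section~\ref{sec:proofs}, and Section~\ref{sec:concl} lists what remains open.

\section{Generalized SPSA-Based Transport Operator}\label{sec:op}

Fix an integer $k\ge1$. Norms are Euclidean for vectors and operator norms for derivatives, and $\Ball(p,r)$ is an open ball. The letter $C$ denotes constants that depend at most on $k$ and may change from line to line.

Let $\tau$ be the unit shift on functions of one variable. GSPSA is obtained in \cite{pbp} by truncating the series for $\log\tau$ in powers of $\tau-\mathcal I$. We also need fractional shifts $\tau^s$, and we truncate Newton's series for them at the same order:
\[
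\sum_{j=0}^k\binom sj(\tau-\mathcal I)^j=\sum_{j=0}^k\lambda_j(s)\tau^j,
\qquad \lambda_j(s)=\prod_{0\le i\le k,\ i\ne j}\frac{s-i}{j-i}.
\]
Put $w_l=\lambda_l'(0)$. By Lagrange interpolation, every polynomial $\pi$ of degree at most $k$ satisfies
\begin{equation}\label{eq:exact}
\sum_{j=0}^k\lambda_j(s)\pi(j)=\pi(s),\qquad \sum_{l=0}^kw_l\pi(l)=\pi'(0).
\end{equation}
The $w_l$ are the GSPSA weights. Let $\Delta$ be uniform on $\{-1,1\}^d$, let $h>0$, and set $\delta=h/\sqrt d$, so that $\|\delta\Delta\|=h$. The GSPSA estimate at $\theta$ is
\begin{equation}\label{eq:gspsa}
\frac{\Delta}{\delta}\sum_{l=0}^kw_l\,f(\theta+l\delta\Delta,\xi_l).
\end{equation}

Suppose the iterate moves from $\theta$ to $\theta'=\theta+ru$, where $\|u\|=1$ and $r\ge0$. To update a running gradient estimate that is discounted by $1-\alpha$, with $0<\alpha\le1$, we must estimate
\[
G=\nabla F(\theta')-(1-\alpha)\nabla F(\theta).
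\]
The difference of two estimates \eqref{eq:gspsa} is equally noisy however short the step is. We therefore interpolate from widely spaced nodes. With $\bar h=\max\{h,r\}$ and $s=r/\bar h$, define
\begin{equation}\label{eq:nodes}
x_j=\theta+j\bar hu,\qquad c_j=\lambda_j(s)-(1-\alpha)\lambda_j(0),\qquad j=0,\dots,k.
\end{equation}
The transport operator maps $F$ to $\sum_jc_j\nabla F(x_j)$. It approximates $G$, and its weights are small when $\alpha$ and $r/h$ are small.

\section{Transported GSPSA Estimators}\label{sec:est}

We estimate each $\nabla F(x_j)$ by \eqref{eq:gspsa}, using one common $\Delta$. We call the result transported GSPSA (T-GSPSA).

\subsection{Four and nine measurements T-GSPSA}
For $k=1$ the weights are $w=(-1,1)$ and $c=(\alpha-s,\,s)$. For $k=2$ they are
\[
w=\big(-\tfrac32,\,2,\,-\tfrac12\big),\qquad c=\big(\alpha-\tfrac12s(3-s),\ s(2-s),\ -\tfrac12s(1-s)\big).
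\]
In both cases the measurement noise is multiplied by $O(\alpha+s)$.

\subsection{$(k+1)^2$ measurements T-GSPSA}
For general $k$ the estimator is
\begin{equation}\label{eq:Y}
Y(\theta,\theta')=\frac\Delta\delta\sum_{j=0}^k\sum_{l=0}^kc_jw_l\,f(x_j+l\delta\Delta,\xi_{jl}).
\end{equation}
It reduces to \eqref{eq:gspsa} when $\theta'=\theta$ and $\alpha=1$.

\subsection{The T-GSPSA algorithm}\label{sec:alg}
The inputs are $\theta(0)$, the radius $h$, the weight $\alpha$, a step size $a$ and the number of iterations $m$.
\begin{enumerate}
\item Let $v(0)$ be the average of $\lceil1/\alpha\rceil$ independent estimates \eqref{eq:gspsa} at $\theta(0)$.
\item For $n=0,\dots,m-1$, draw a fresh $\Delta$ and set
\[
\theta(n+1)=\theta(n)-a\,v(n),\qquad v(n+1)=(1-\alpha)v(n)+Y(\theta(n),\theta(n+1)).
\]
\item Return $\theta(R)$, with $R$ uniform on $\{0,\dots,m-1\}$.
\end{enumerate}

\subsection{Bias in the T-GSPSA estimator}
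We work under the following assumptions, with $L_1=L$ when $k=1$.

\smallskip\noindent\textbf{(A1)} $F\in C^k(\R^d)$ and $\|\nabla^kF(x)-\nabla^kF(y)\|\le L_k\|x-y\|$ for all $x,y$.

\smallskip\noindent\textbf{(A2)} $\nabla F$ is $L$-Lipschitz and $F(\theta(0))-\inf F\le D$.

\smallskip\noindent\textbf{(A3)} Every measurement uses a fresh independent copy of $\xi$. For all $\theta$, $f(\theta,\xi)$ has mean $F(\theta)$ and variance at most $\sigma^2$.

\begin{lemma}[Bias and second moment]\label{lem:bias}
Assume (A1) and (A3), fix $\theta,\theta'$, and let $\eta=\alpha+r/h$. Then
\[
\|\E Y-G\|\le C\eta L_kh^k,\qquad
\E\|Y\|^2\le Cd\|G\|^2+C\eta^2d^2\Big(L_k^2h^{2k}+\frac{\sigma^2}{h^2}\Big).
\]
\end{lemma}
\begin{proof} Given in Section~\ref{pf:bias}. \end{proof}

\begin{remark}
The bias bound does not depend on $d$. For kernel estimators with spherical perturbations, the corresponding fact is in \cite{acpt}.
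\end{remark}

\section{A Family of Hard Objectives}\label{sec:hard}

The notation of this section is independent of that of Sections~\ref{sec:op} and~\ref{sec:est}. Put $\nu=d-1$ and write $x=(t,y)\in\R\times\R^\nu$. We call $t$ time. The objective will decrease in $t$ inside a narrow channel and increase in $t$ outside it.

\subsection{Scales and walls}
Let $\gamma=2^{1/4}$. For $j\ge-1$ set $\rho_{j+1}=\rho_j^\gamma$ and $q_j=\rho_j/\rho_{j+1}$. Fix the absolute constant $\rho_{-1}$ so large that
\begin{equation}\label{eq:q}
q_j\le2^{-13(j+10)}\qquad\text{for all }j\ge-1.
\end{equation}
The $q_j$ decrease. Since $\gamma^4=2$, $3\le\gamma^2+\gamma^3$ and $2+4\gamma\le36(\gamma-1)$, we have
\begin{equation}\label{eq:scales}
\rho_{j+4}=\rho_j^2,\qquad \rho_{j-1}\rho_{j+3}\le\rho_{j+1}\rho_{j+2},\qquad \rho_{j+2}\rho_{j+3}^2\le q_{j-2}^{-36}.
\end{equation}
Given $M\ge\rho_2$, let $J\ge1$ satisfy $\rho_{J+1}\le M<\rho_{J+2}$. Put $T_0=\rho_2$ and, for $1\le j\le J$,
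\[
K_j=\big\lceil\min\{M,\rho_{j+2}\}/T_{j-1}\big\rceil,\qquad
T_j=K_j(T_{j-1}+2\rho_j)+3\rho_j+\rho_{j+1}.
\]

Let $\phi(s)=(1+e^{1/s-1/(1-s)})^{-1}$ on $(0,1)$, with $\phi=0$ to the left and $\phi=1$ to the right. Then $\phi\in C^\infty$ and $\phi'\ge\phi(1-\phi)$. Its primitive $\Phi(s)=\int_{-\infty}^s\phi$ satisfies $(s-1)_+\le\Phi(s)\le s_+$. The \emph{wall} with centre $p$ and radius $r$ is
\[
\omega_{p,r}(y)=\phi\big(\|y-p\|/r-1\big).
\]
It equals $0$ on $\Ball(p,r)$ and $1$ outside $\Ball(p,2r)$.

A \emph{phase} is a time interval $[t_0,t_1]$, on which we write $\mu=\phi((t-t_0)/(t_1-t_0))$. A quantity \emph{passes} from $X_0$ to $X_1$ during the phase if it equals $(1-\mu)X_0+\mu X_1$.

\subsection{Rooms}
A \emph{room} of level $j$ has a start time $s$, a centre $o$ and an outer height $b\ge0$. It defines a function $H$ on $[s,s+T_j]\times\R^\nu$ and an \emph{exit} in $\R^\nu$. Put $g(t)=\rho_j+2(t-s)$.

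A room of level $0$ is a single phase, in which $H=(b+g)\omega_{o,r}$ and $r$ passes from $\rho_0$ to $\rho_{-1}$. Its exit is $o$.

A room of level $j\ge1$ draws \emph{offsets} $u_0,\dots,u_{K_j}$ uniformly from the centred cube of side $\rho_j/\sqrt\nu$. All offsets of all rooms are independent. Put $z_i=o+u_i$, so that $\|z_i-o\|\le\rho_j/2$. The exit is $z_{K_j}$. The shrink, move and widen phases below each last $\rho_j$, and in them
\[
H=b\,\omega_{o,\rho_j}+g\,\omega_{p,r}.
\]
\begin{enumerate}
\item \emph{Shrink.} Here $p=o$, and $r$ passes from $\rho_j$ to $\rho_{j-2}$.
\item For $i=0,\dots,K_j$ in turn:
 \begin{itemize}
 \item \emph{Move.} Here $r=\rho_{j-2}$, and $p$ passes to $z_i$. It starts from $o$ if $i=0$, and from the exit of the preceding child otherwise.
 \item \emph{Widen.} Here $p=z_i$, and $r$ passes from $\rho_{j-2}$ to $\rho_{j-1}$.
 \item \emph{Child} (only if $i<K_j$). For the next $T_{j-1}$ units of time, $H=b\,\omega_{o,\rho_j}+H_c$. The function $H_c$ is a room of level $j-1$ that starts at the current time $s_c$, with centre $z_i$ and outer height $b_c=g(s_c)-\rho_{j-1}$.
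 \end{itemize}
\item \emph{Merge.} This phase lasts $\rho_{j+1}$. With $p=z_{K_j}$ and $r=\rho_{j-1}$,
\[
H=(1-\mu)b\,\omega_{o,\rho_j}+(g+\mu b)\,\omega_{p,r}.
\]
\end{enumerate}
All time intervals and heights are deterministic. Only the centres are random.

\subsection{The objective and its properties}
Take the room of level $J$ with $s=0$, $o=0$ and $b=0$. Let $T=T_J$, let $z^*$ be its exit, and put $\omega^*=\omega_{z^*,\rho_{J-1}}$. With $g(t)=\rho_J+2t$, extend $H$ by
\[
H=(g+2\Phi(-t))\,\omega_{0,\rho_J}\quad(t\le0),\qquad
H=g\,\omega^*+2\Phi(t-T)(1-\omega^*)\quad(t\ge T).
\]
The objective and its \emph{exit region} are
\[
\widetilde F(t,y)=-t+H(t,y)+\psi(y),\qquad
\mathcal E=[T,\infty)\times\Ball(z^*,2\rho_{J-1}),
\]
where $\psi(y)=\Phi(\|y\|-\rho_J+1)$.

\begin{lemma}[Geometry]\label{lem:geom}
There are positive constants $c_*,C_1,C_2,\dots$, independent of $d$, $M$ and the offsets, such that:
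\begin{enumerate}
\item[(i)] $\widetilde F\in C^\infty$, $\|\nabla\widetilde F\|\le C_1\sqrt M$, and $\|\nabla^l\widetilde F\|\le C_l$ for all $l\ge2$;
\item[(ii)] $\widetilde F(0)-\inf\widetilde F\le7M$;
\item[(iii)] $\|\nabla\widetilde F\|\ge c_*$ outside $\mathcal E$.
\end{enumerate}
\end{lemma}
\begin{proof} Given in Section~\ref{pf:geom}. \end{proof}

\begin{lemma}[Information]\label{lem:info}
There is an absolute constant $\kappa_0>0$ with the following property. Let $d\ge40$ and $\sigma>0$. Suppose an adaptive randomized algorithm observes $\widetilde F$ with independent $\mathcal N(0,\sigma^2)$ noise at no more than $\kappa_0M\nu^2\sigma^2$ points. Then its output lies outside $\mathcal E$ with probability at least $2/3$ over the offsets, the noise and its own randomness.
\end{lemma}
\begin{proof} Given in Section~\ref{pf:info}. \end{proof}

\section{Main Results}\label{sec:main}

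For $\epsilon>0$ define
\[
h=(\epsilon/L_k)^{1/k},\qquad S=1+\frac{\sigma}{h\epsilon}.
\]
In each statement, $\kappa>0$ is a sufficiently small constant that depends only on $k$.

\begin{theorem}[Upper bound]\label{thm:up}
Let $d\ge1$ and assume (A1)--(A3). Run the algorithm of Section~\ref{sec:alg} with
\[
\alpha=\frac{\kappa}{d^2S^2},\qquad
a=\kappa\min\Big\{\frac{\alpha h}\epsilon,\ \frac1L\sqrt{\frac\alpha d}\Big\},\qquad
m=\Big\lceil\frac D{a\epsilon^2}+\frac1\alpha\Big\rceil .
\]
Then $\E\|\nabla F(\theta(R))\|^2\le C\epsilon^2$, and the number of measurements is at most
\begin{equation}\label{eq:count}
C\Big[d^2S^2\Big(1+\frac D{h\epsilon}\Big)+d^{3/2}S\,\frac{LD}{\epsilon^2}\Big].
\end{equation}
\end{theorem}
\begin{proof} Given in Section~\ref{pf:up}. \end{proof}

\begin{theorem}[Lower bound]\label{thm:low}
Let $d\ge40$, $\sigma>0$, $\epsilon\le Lh$ and $h\epsilon\le\kappa D$. Consider any adaptive randomized algorithm that makes at most
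\[
\kappa\,\frac{d^2\sigma^2D}{(h\epsilon)^3}=\kappa\,d^2\sigma^2DL_k^{3/k}\epsilon^{-3-3/k}
\]
measurements $f(\theta,\xi)=F(\theta)+\xi$ with $\xi\sim\mathcal N(0,\sigma^2)$. There is an $F\in C^\infty(\R^d)$ satisfying (A1) and (A2) for which its output $\hat\theta$ has $\|\nabla F(\hat\theta)\|\ge2\epsilon$ with probability at least $2/3$. This $F$ also satisfies $\|\nabla F\|\le C\sqrt{LD}$ everywhere.
\end{theorem}
\begin{proof} Given in Section~\ref{pf:low}. \end{proof}

Let $N^*(\epsilon)$ be the least measurement budget with which some algorithm achieves \eqref{eq:goal} on every problem satisfying (A1)--(A3).

\begin{corollary}[Minimax complexity]\label{cor}
If $d\ge40$, $\epsilon\le Lh$, $h\epsilon\le\kappa D$ and $Lh^2\le\sigma$, then
\[
C^{-1}\le\frac{N^*(\epsilon)}{d^2\sigma^2DL_k^{3/k}\epsilon^{-3-3/k}}\le C .
\]
\end{corollary}
\begin{proof}
The lower bound is Theorem~\ref{thm:low}. For the upper bound, apply Theorem~\ref{thm:up} with a small constant multiple of $\epsilon$. This changes \eqref{eq:count} by a constant factor. Since $h\epsilon\le Lh^2\le\sigma$, we have $S\le2\sigma/(h\epsilon)$. Together with $h\epsilon\le D$ and $L\le\sigma/h^2$, this bounds both terms of \eqref{eq:count} by $Cd^2\sigma^2D/(h\epsilon)^3$.
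\end{proof}

\begin{remark}
For fixed positive $L,L_k,D,\sigma$, the conditions on $\epsilon$ hold below a threshold that does not depend on $d$. The corollary therefore covers both fixed dimensions and dimensions that grow with $1/\epsilon$.
\end{remark}

\begin{remark}
In terms of the number $N$ of measurements, the optimal mean squared gradient has order $(d^2/N)^{2k/(3k+3)}$. The exponent is $k/(2k+2)$ in \cite{pbp} and $k/(2k+1)$ in \cite{acpt}. Both stay below $1/2$, whereas the optimal exponent equals $1/2$ at $k=3$ and tends to $2/3$.
\end{remark}

\section{Convergence and Lower Bound Proofs}\label{sec:proofs}

We use the following inequality twice. Let $\varphi$ be defined on a box of dimension at most $d$, with $\|\nabla\varphi\|\le A_1$ and with $\nabla\varphi$ being $A_2$-Lipschitz. Suppose that each point $\zeta^{(i)}$ of the box differs from $\zeta$ only in coordinate $i$, and by at most $\ell$. Then $|\varphi(\zeta)-\varphi(\zeta^{(i)})|\le\ell|\partial_i\varphi(\zeta)|+A_2\ell^2/2$, and so
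\begin{equation}\label{eq:coord}
\sum_i\big(\varphi(\zeta)-\varphi(\zeta^{(i)})\big)^2\le2\ell^2A_1^2+d\,\ell^4A_2^2 .
\end{equation}

\subsection{Proof of Lemma \ref{lem:bias}}\label{pf:bias}
\begin{proof}
Let $E_x$ be $F$ minus its Taylor polynomial of degree $k$ at $x$. By (A1), within distance $\varrho$ of $x$,
\begin{equation}\label{eq:taylor}
|E_x|\le L_k\varrho^{k+1},\qquad\|\nabla E_x\|\le L_k\varrho^k,\qquad\nabla E_x\text{ is }L_k\varrho^{k-1}\text{-Lipschitz}.
\end{equation}
The $\lambda_j$ are Lipschitz on $[0,1]$ and $s\le r/h$, so $\sum_j|c_j|\le C\eta$.

Put $\bar G=\sum_jc_j\nabla F(x_j)$. If $r\ge h$, then $s=1$ and $\bar G=G$. If $r<h$, then \eqref{eq:exact} cancels the Taylor polynomial at $\theta$ and leaves $\bar G-G=\sum_jc_j\nabla E_\theta(x_j)-\nabla E_\theta(\theta')$. In both cases \eqref{eq:taylor} gives
\begin{equation}\label{eq:transport}
\|\bar G-G\|\le C\eta L_kh^k .
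\end{equation}

For $\zeta\in[-1,1]^d$ let $\varphi(\zeta)=\sum_{j,l}c_jw_lE_{x_j}(x_j+l\delta\zeta)$. By the second identity in \eqref{eq:exact},
\begin{equation}\label{eq:decomp}
Y=\Delta\Delta^{\mathsf T}\bar G+\frac\Delta\delta\big(\varphi(\Delta)+W\big),
\end{equation}
where the noise term satisfies $\E[W\mid\Delta]=0$ and $\E[W^2\mid\Delta]\le C\eta^2\sigma^2$. By \eqref{eq:taylor}, $|\varphi|\le C\eta L_kh^{k+1}$, and \eqref{eq:coord} applies with $A_1=C\eta\delta L_kh^k$ and $A_2=C\eta\delta^2L_kh^{k-1}$.

Let $\Delta^{(i)}$ be $\Delta$ with its $i$th sign flipped. Then $\E[\Delta_i\varphi(\Delta)]=\frac12\E[\Delta_i(\varphi(\Delta)-\varphi(\Delta^{(i)}))]$. Jensen's inequality, \eqref{eq:coord} with $\ell=2$, and $d\delta^2=h^2$ give
\[
\|\E[\Delta\varphi(\Delta)]\|^2\le2A_1^2+4dA_2^2\le C(\eta\delta L_kh^k)^2 .
\]
Since $\E\Delta\Delta^{\mathsf T}=I$, this and \eqref{eq:transport} prove the bias bound. The second moment bound follows from \eqref{eq:transport} and \eqref{eq:decomp}, because $\E\|\Delta\Delta^{\mathsf T}\bar G\|^2=d\|\bar G\|^2$ and $\|\Delta/\delta\|^2=d^2/h^2$.
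\end{proof}

\subsection{Proof of Theorem \ref{thm:up}}\label{pf:up}
\begin{proof}
Write $g_n=\nabla F(\theta(n))$, $v_n=v(n)$ and $e_n=v_n-g_n$. Let $\E_n$ denote expectation given everything up to the computation of $v_n$, which determines $\theta(n+1)$. Let $Y_n,G_n,\eta_n$ be the quantities of Lemma~\ref{lem:bias} at step $n$. Then
\[
e_{n+1}=(1-\alpha)e_n+Y_n-G_n,\qquad
\|G_n\|\le\alpha\|g_n\|+La\|v_n\|,\qquad \eta_n=\alpha+a\|v_n\|/h .
\]
Take $\kappa\le1/2$. We have $L_kh^k=\epsilon$ and $d^2(\epsilon^2+\sigma^2/h^2)\le\epsilon^2/\alpha$. Convexity of the squared norm and Lemma~\ref{lem:bias} yield
\begin{align*}
\E_n\|e_{n+1}\|^2&\le(1-\alpha)\|e_n\|^2+\alpha^{-1}\|\E_nY_n-G_n\|^2+\E_n\|Y_n\|^2\\
&\le(1-\alpha)\|e_n\|^2+C'\alpha\Big[\epsilon^2+d\alpha\|g_n\|^2+\Big(\frac{a^2\epsilon^2}{\alpha^2h^2}+\frac{dL^2a^2}\alpha\Big)\|v_n\|^2\Big],
\end{align*}
where $C'$ does not depend on $\kappa$. By induction, all second moments are finite. Inside the bracket, the coefficients of $\|g_n\|^2$ and $\|v_n\|^2$ are at most $\kappa$. Choose $\kappa$ with $C'\kappa\le1/2$. Summing over $0\le n<m$ gives
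\begin{equation}\label{eq:sumerr}
\sum_n\E\|e_n\|^2\le\frac{\E\|e_0\|^2}\alpha+C'm\epsilon^2+\frac12\sum_n\E\|g_n\|^2+\frac12\sum_n\E\|v_n\|^2 .
\end{equation}

By (A2) and the identity $2\langle g_n,v_n\rangle=\|g_n\|^2+\|v_n\|^2-\|e_n\|^2$,
\[
F(\theta(n+1))\le F(\theta(n))-\frac a2\big(\|g_n\|^2+(1-La)\|v_n\|^2-\|e_n\|^2\big).
\]
We sum this, use $La\le1/2$, and insert \eqref{eq:sumerr} to get
\[
\frac12\sum_n\E\|g_n\|^2\le\frac{2D}a+\frac{\E\|e_0\|^2}\alpha+C'm\epsilon^2 .
\]
Lemma~\ref{lem:bias}, applied to the plain estimate \eqref{eq:gspsa}, gives $\E\|e_0\|^2\le C\epsilon^2+C\alpha d\|g_0\|^2$. Also $\|g_0\|^2\le2LD$ by (A2), and $dL\le1/a$. Hence
\[
\E\|\nabla F(\theta(R))\|^2\le C\Big(\frac D{am}+\frac{\epsilon^2}{\alpha m}+\epsilon^2\Big)\le C\epsilon^2 .
\]
The algorithm makes $(k+1)\lceil1/\alpha\rceil+(k+1)^2m$ measurements, which is bounded by \eqref{eq:count}.
\end{proof}

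\subsection{Proof of Lemma \ref{lem:geom}}\label{pf:geom}
\begin{proof}
In this proof and the next, $C$ is absolute.

\emph{Durations and heights.} We claim that
\begin{equation}\label{eq:dur}
\rho_{j+2}\le T_j\le2\rho_{j+2}\quad(0\le j<J),\qquad T_j\le(1+4q_j)K_jT_{j-1}\quad(1\le j<J).
\end{equation}
This is clear for $j=0$. If it holds at $j-1$ and $j<J$, then $\rho_{j+2}\le K_jT_{j-1}\le(1+2q_j)\rho_{j+2}$. Moreover $2\rho_j\le2q_jT_{j-1}$ and $3\rho_j+\rho_{j+1}\le2q_j\rho_{j+2}$, and \eqref{eq:dur} follows. In the same way, $T\le(1+2q_J)(M+2\rho_{J+1})+2\rho_{J+1}\le6M$.

The heights of a child satisfy $b_c+g_c=g$. Therefore, in every room of level $j$,
\begin{equation}\label{eq:heights}
g\le13\rho_{j+2},\qquad b+g\le13\min\{\rho_{j+3},M\}.
\end{equation}

\emph{Structure.} The following facts hold by induction on the level.
\begin{enumerate}
\item[(a)] A room starts as $(b+g)\omega_{o,\rho_j}$ and ends as $(b+g)\omega_{z,\rho_{j-1}}$, where $z$ is its exit. Both agreements hold to infinite order in $t$, because $\phi$ is flat at $0$ and $1$.
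\item[(b)] We have $0\le H\le b+g$, and $H=b+g$ for $y\notin\Ball(o,2\rho_j)$.
\item[(c)] For $j\ge1$, the balls $\Ball(p,2r)$ after the shrink phase, and the balls $\Ball(z_i,2\rho_{j-1})$, lie in $\Ball(o,3\rho_j/4)$. Indeed, their centres are within $(\rho_j+\rho_{j-1})/2$ of $o$, and their radii are at most $2\rho_{j-1}$.
\end{enumerate}
By (a), the identity $b_c+g_c=g$ and the flatness of $\phi$, consecutive pieces agree to infinite order. Thus $\widetilde F\in C^\infty$.

Each $t\in[0,T]$ lies in a phase of some room, say of level $j$. There
\begin{equation}\label{eq:local}
\widetilde F=-t+A(t)\,\omega_{p(t),r(t)}+B(t)\,\omega_{o,\rho_j}+\Psi(y),
\end{equation}
where $\Psi$ is $\psi$ plus the outer wall terms of the enclosing rooms. The pair $(A,B)$ is $(b+g,0)$ at level $0$, where $p=o$. It is $(g+\mu b,(1-\mu)b)$ in a merge, and $(g,b)$ otherwise. By (c), $\Psi$ vanishes on $\Ball(o,2\rho_j)$ if $j<J$. If $j=J$, then $\Psi=\psi$ and $o=0$.

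\emph{Part (i).} Each phase lasts at least $r$, and during it $p$ and $r$ change by at most a constant times its duration. So $\|p^{(i)}\|+|r^{(i)}|=O(r^{1-i})$ for $i\ge1$, with constants depending only on $i$. A wall is a fixed smooth function of $\|y-p\|^2/r^2$ that is locally constant outside $[1,4]$. By the chain rule, its $i$th derivative in $(t,y)$ has norm $O(r^{-i})$, uniformly in $d$.

By \eqref{eq:heights} and $\rho_{j+4}=\rho_j^2$, we have $A\le13r^2$, $|A'|\le Cr$, and $|A^{(i)}|=O(1)$ for $i\ge2$. Leibniz's rule then bounds each derivative of $A\omega_{p,r}$ of order $l\ge2$ by a constant depending only on $l$. The same argument covers $B\omega_{o,\rho_j}$. It also covers the two extensions, whose wall heights $g+2\Phi(-t)$ and $g-2\Phi(t-T)$ stay within $2$ of $g(0)$ and $g(T)$ respectively. An enclosing room of level $i$ contributes $O(\rho_{i+3}/\rho_i^2)=O(q_{i-1}^2)$, which is summable. All derivatives of $\psi$ are bounded, since $\psi$ vanishes for $\|y\|\le1$.

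For the first derivative, every height is $O(\min\{r^2,M\})$, where $r$ is the radius of its wall. The same computation therefore gives $O(\sqrt M)$ for each of the two displayed walls, and $O(q_{i-1}\sqrt M)$ for an enclosing room of level $i$.

\emph{Part (ii).} We have $\widetilde F(0)=0$ and $H,\psi\ge0$. For $t\ge T$ we also have $H\ge2\Phi(t-T)$. Thus $\widetilde F\ge-T-1\ge-7M$.

\emph{Part (iii).} Let $t\le0$. If $\|y\|\le\rho_J$, then $\partial_t\widetilde F=-1$. Otherwise the radial derivative in $y$ is at least $1$. For $t\ge T$ and $(t,y)\notin\mathcal E$, we have $\partial_t\widetilde F=1$.

It remains to treat \eqref{eq:local}. There
\begin{equation}\label{eq:growth}
A'+B'=2,\qquad B'\le0,\qquad rA'\le CA .
\end{equation}
The last inequality follows from $r\le\rho_j\le A$ whenever $A'=2$. The only other case is a merge with $j<J$. There $A\ge K_jT_{j-1}\ge\rho_{j+2}$, while \eqref{eq:scales} gives $rA'\le2\rho_{j-1}+C\rho_{j-1}\rho_{j+3}/\rho_{j+1}\le C\rho_{j+2}$.

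If $\|y-p\|\ge2r$, then $\partial_t\widetilde F=-1+A'+B'\omega_{o,\rho_j}\ge1$.

Now let $\|y-p\|<2r$, and write $\omega=\omega_{p,r}$ and $\Gamma=A\|\nabla_y\omega\|$. Outside a shrink phase, the last two terms of \eqref{eq:local} vanish on this ball. In a shrink phase, they do not depend on $t$ and, like $\omega$, they are nondecreasing functions of $\|y-o\|$ on this ball. In either case
\[
\|\nabla_y\widetilde F\|\ge\Gamma,\qquad
|\partial_t\widetilde F+1-A'\omega|=A|\partial_t\omega|\le(\|p'\|+2|r'|)\Gamma\le C\Gamma .
\]
From $\phi'\ge\phi(1-\phi)$ and \eqref{eq:growth} we get $A'\omega(1-\omega)\le C\Gamma$. If $\omega\le3/4$, this gives $\partial_t\widetilde F\le-1+C\Gamma$. If $\omega>3/4$, then $A'\ge2$ gives $\partial_t\widetilde F\ge1/2-C\Gamma$. So $|\partial_t\widetilde F|+C\|\nabla_y\widetilde F\|\ge1/2$ in both cases.
\end{proof}

\subsection{Proof of Lemma \ref{lem:info}}\label{pf:info}
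\begin{proof}
By conditioning on its seed, we may take the algorithm to be deterministic. Let it make $N\le\kappa_0M\nu^2\sigma^2$ queries $x_1,\dots,x_N$, where $\kappa_0\le1$. The queries and the output $\hat x$ are functions of the vector $Z$ of responses.

\emph{Step 1: a lightly sampled move.} Let $n_j$ be the number of rooms of level $j$. For $j<J$, \eqref{eq:q} and \eqref{eq:dur} give
\[
n_j=\prod_{i=j+1}^JK_i\ge\frac M{T_{J-1}}\prod_{i=j+1}^{J-1}\frac{T_i}{(1+4q_i)T_{i-1}}\ge\frac M{4\rho_{j+2}} .
\]
The final bound also holds for $n_J=1$.

Call a move of a level-$1$ room a \emph{leg} if its index satisfies $i<K_1$. There are $n_0$ legs. For a given leg, let $I_0$ be its time interval. For $1\le j<J$, let $I_j$ be the interval of the level-$j$ room containing it, and put $I_J=[0,\infty)$. All these intervals are taken right-open. Let $N_j$ count the queries whose time lies in $I_j$.

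Rooms of the same level $j\ge1$ are disjoint in time and contain equally many legs. So the average of $N_j$ over all legs is at most $N/n_j$, and this also holds for $j=0$. Put
\[
\bar N_j=2^{j+7}\rho_{j+2}N/M .
\]
By Markov's inequality there is a leg for which, with probability at least $1-\sum_{j\ge0}2^{-j-5}=15/16$, we have $N_j\le\bar N_j$ for all $j$. Fix this leg.

Modify the algorithm as follows. As soon as a query would exceed one of the budgets $\bar N_j$, that query, all later ones and the output are replaced by $(-1,0)$. Since $3/4-1/16>2/3$, it suffices to show that the modified algorithm has $\hat x\notin\mathcal E$ with probability at least $3/4$.

Order the offsets by the time of the move to which they belong, and condition on those before the leg. Let $V$ collect the remaining offsets. Its first member $U$ is the offset of the leg.

\emph{Step 2: erasing the channel after the leg.} For $t$ after $I_0$, let $j\ge1$ be the least index with $t\in I_j$. We define a ball $\mathcal B_t$ and a function $\bar F(t,\cdot)$, in the notation of the level-$j$ room that contains the leg.
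\begin{itemize}
\item If $t$ is in a phase of this room, let $\mathcal B_t=\Ball(p,2r)$. Obtain $\bar F$ by replacing $\omega_{p,r}$ with $1$ in \eqref{eq:local}.
\item If $t$ is in a child with centre $z_i$, let $\mathcal B_t=\Ball(z_i,2\rho_{j-1})$. Obtain $\bar F$ by replacing $H_c$ with $g$.
\item If $t\ge T$, let $\mathcal B_t=\Ball(z^*,2\rho_{J-1})$. Obtain $\bar F$ by replacing $\omega^*$ with $1$.
\end{itemize}
For all earlier $t$, put $\bar F=\widetilde F$. The centres of the rooms containing the leg have been fixed by the conditioning. Hence $\bar F(t,\cdot)$ does not depend on $V$ when $t\notin I_0$, and it depends only on $U$ when $t\in I_0$. For $t$ after $I_0$, fact (b) of Section~\ref{pf:geom} and \eqref{eq:heights} give
\begin{equation}\label{eq:amp}
|\widetilde F-\bar F|(t,y)\le13\rho_{j+3}\,\mathbf 1\{y\in\mathcal B_t\}.
\end{equation}

We claim that for each fixed $(t,y)$ with $t$ after $I_0$,
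\begin{equation}\label{eq:hit}
\Pr\nolimits_V(y\in\mathcal B_t)\le(20q_{j-2})^\nu .
\end{equation}
A ball of radius $\varrho$ in $\R^\nu$ has volume at most $(5\varrho/\sqrt\nu)^\nu$. Suppose first that $t$ is not in a move of the level-$j$ room. Then $\mathcal B_t$ has radius at most $2\rho_{j-1}$, and its centre is $o+u_i$ with $u_i$ in $V$. The probability is therefore at most $(10q_{j-1})^\nu$.

Suppose instead that $t$ is in a move of this room. The move starts at the exit of a child that contains the leg or follows it. Hence $p=(1-\mu)u'+\mu u_i+p_0$, where $u'$ and $u_i$ are distinct offsets in $V$, and $p_0$ involves neither of them. Here $u'$ is the last offset of that child if $j\ge2$, and $u'=u_{i-1}$ if $j=1$. One of the two coefficients is at least $1/2$. Given all offsets except the corresponding one, $p$ is uniform on a cube of side at least $\rho_{j-1}/(2\sqrt\nu)$. As $\mathcal B_t$ has radius $2\rho_{j-2}$, this proves \eqref{eq:hit}.

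\emph{Step 3: independent queries miss the channel.} Let $P$ be the law of $(V,Z)$. Let $Q$ be its law when the responses come from $\bar F$ in place of $\widetilde F$, and let $\Pi$ be the product of the two marginals of $Q$. Define
\[
X=\sigma^{-2}\sum_{n=1}^N\big(\widetilde F(x_n)-\bar F(x_n)\big)^2,\qquad
\mathcal A=\{X\le1/16,\ \hat x\notin\mathcal E\}.
\]
Both are determined by $(V,Z)$. Under $\Pi$, the queries are independent of $V$ and respect the budgets. Since $\nu\ge39$, we have $\nu-36\ge\nu/13$. Using \eqref{eq:amp} and \eqref{eq:hit}, then \eqref{eq:scales}, and then \eqref{eq:q}, we obtain
\begin{align*}
\E_\Pi X&\le\sigma^{-2}\sum_{j=1}^J169\,\bar N_j\,\rho_{j+3}^2(20q_{j-2})^\nu
\le\nu^2\sum_{j\ge1}2^{j+15}\big(20q_{j-2}^{1/13}\big)^\nu\\
&\le\nu^2\sum_{j\ge1}2^{j+15}2^{-(j+3)\nu}\le2^{17}\nu^216^{-\nu}.
\end{align*}
Also $\Pi(\hat x\in\mathcal E)\le16^{-\nu}$ by \eqref{eq:hit}. Markov's inequality now gives
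\begin{equation}\label{eq:pi}
\Pi(\mathcal A^c)\le(2^{21}\nu^2+1)16^{-\nu}\le e^{-\nu}.
\end{equation}

\emph{Step 4: the leg reveals little.} Under $Q$, the responses depend on $V$ only through $U$. Thus $\KL(Q\|\Pi)$ equals the mutual information $I(U;Z)$. Let $Q_U$ be the law of $Z$ given $U$, and let $U^{(i)}$ be $U$ with its $i$th coordinate resampled independently. Independence of the coordinates, convexity of relative entropy and the chain rule give, in turn,
\begin{align*}
I(U;Z)&\le\sum_{i=1}^\nu I(U_i;Z\mid U_{-i})\le\sum_{i=1}^\nu\E\,\KL(Q_U\|Q_{U^{(i)}})\\
&=\frac1{2\sigma^2}\,\E\sum_{n=1}^N\sum_{i=1}^\nu\big(\bar F_U(x_n)-\bar F_{U^{(i)}}(x_n)\big)^2 .
\end{align*}
In the last expression the queries are generated under $Q_U$, for every $i$.

Only queries with time in $I_0$ contribute. At such a query, $U$ enters only through the centre of one wall, with coefficient $\mu\le1$. That wall has radius $\rho_{-1}$ and height at most $13\rho_3$. So the first two derivatives in $U$ are bounded by absolute constants. By \eqref{eq:coord} with $\ell=\rho_1/\sqrt\nu$, the inner sum is at most $C/\nu$. Hence
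\[
\KL(Q\|\Pi)\le\frac{C\bar N_0}{\nu\sigma^2}\le C\kappa_0\nu\le\frac\nu{16}
\]
for a small absolute $\kappa_0$. Data processing for the event $\mathcal A^c$ gives $Q(\mathcal A^c)\log(1/\Pi(\mathcal A^c))\le\KL(Q\|\Pi)+\log2$. By \eqref{eq:pi},
\[
Q(\mathcal A^c)\le\frac1{16}+\frac{\log2}{39}<0.09 .
\]

\emph{Step 5: restoring the channel.} Let $\beta_n=(\widetilde F(x_n)-\bar F(x_n))/\sigma$, and let $\zeta_n$ be the standardized noise variables under $Q$. Then $dQ/dP=e^X\Lambda$, where
\[
\Lambda=\exp\Big(-\sum_n\beta_n\zeta_n-\frac12\sum_n\beta_n^2\Big).
\]
Each $\beta_n$ is determined by $V$ and the earlier responses, so $\E_Q\Lambda=1$. Since $X\le1/16$ on $\mathcal A$, the Cauchy--Schwarz inequality gives
\[
Q(\mathcal A)^2\le\E_Q\Big[\mathbf 1_{\mathcal A}\frac{dQ}{dP}\Big]\,\E_Q\Big[\mathbf 1_{\mathcal A}\frac{dP}{dQ}\Big]\le e^{1/16}P(\mathcal A).
\]
Thus $P(\hat x\notin\mathcal E)\ge e^{-1/16}(0.91)^2>3/4$. This holds for every value of the earlier offsets, which completes the proof.
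\end{proof}

\subsection{Proof of Theorem \ref{thm:low}}\label{pf:low}
\begin{proof}
With the constants of Lemma~\ref{lem:geom}, put
\[
\ell=h\max\Big\{1,\frac{2C_2}{c_*},\frac{2C_{k+1}}{c_*}\Big\},\qquad
A=\frac{2\epsilon\ell}{c_*},\qquad M=\frac D{7A}.
\]
For small $\kappa$, the condition $h\epsilon\le\kappa D$ ensures $M\ge\rho_2$. Define $F(\theta)=A\,\widetilde F((\theta-\theta(0))/\ell)$. Lemma~\ref{lem:geom} gives
\[
\|\nabla^{k+1}F\|\le\epsilon/h^k=L_k,\qquad\|\nabla^2F\|\le\epsilon/h\le L,\qquad F(\theta(0))-\inf F\le D .
\]
It also gives $\|\nabla F\|\le C\epsilon\sqrt M\le C\sqrt{LD}$ everywhere, and $\|\nabla F\|\ge2\epsilon$ outside $\theta(0)+\ell\mathcal E$.

A measurement of $F$ with noise variance $\sigma^2$ is equivalent to a measurement of $\widetilde F$ with noise variance $\sigma^2/A^2$. Lemma~\ref{lem:info} therefore applies to budgets up to $\kappa_0\nu^2\sigma^2D/(7A^3)$. For small $\kappa$, this is at least $\kappa d^2\sigma^2D/(h\epsilon)^3$. So $\|\nabla F(\hat\theta)\|\ge2\epsilon$ has probability at least $2/3$ on average over the offsets, and hence for some fixed choice of them.
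\end{proof}

\section{Conclusions}\label{sec:concl}

Applying the interpolation behind GSPSA along the step direction as well as the perturbation direction lowers the measurement complexity from $O(\epsilon^{-4-4/k})$ to $O(d^2\epsilon^{-3-3/k})$. For $d\ge40$ and small $\epsilon$, no algorithm can improve the dependence on $\epsilon$, $d$, $\sigma$, $D$ or $L_k$.

Several questions remain. The threshold $40$ comes from our choice of scales and has not been optimized, and our results do not determine the minimax rate in smaller dimensions. We have not tracked how the constants grow with $k$. The algorithm is tuned with the problem constants, so an adaptive version and a numerical study would also be useful.

\end{document}
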